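# Which inertial projection methods work without cocoercivity? A variance criterion, with an application to split variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection methods for variational inequalities usually assume a cocoercive operator or add a correction to the forward step. We ask which inertial and Mann-type rules make both unnecessary. We treat prescribed, time-varying affine rules of arbitrary memory that forget the past exponentially and satisfy an energy inequality. Applied to the unmodified projected gradient map with small steps, such a rule has uniformly square-summable residuals on all solvable monotone Lipschitz problems if and only if an explicit scalar condition holds. The iterates then converge weakly. For Mann matrices, the condition says that the number of steps of an associated Markov chain has variance exceeding its mean at a linear rate. For the inertial scheme studied by Madu, Iyiola and Wade, the threshold is inertia one: every bounded inertial sequence with infimum above one works for small steps, and no constant inertia at most one does. For constant inertia $\Theta\ge13$ we find the exact step-size range, $\lambda L<\frac2\Theta\sqrt{(\Theta^2-1)/(2\Theta+1)}$. We also obtain a self-adaptive method for monotone Lipschitz split variational inequalities, convergent for small step parameters.

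**Keywords:** inertial algorithm; Mann iteration; split variational inequality; cocoercivity; sharp threshold

**Mathematics Subject Classification:** 65K15, 47J25, 47H05, 90C33

## 1. Introduction

Consider closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$ in real Hilbert spaces, operators $f$ on $H_1$ and $g$ on $H_2$, and a bounded linear map $A:H_1\to H_2$. The split variational inequality problem (SVIP) asks for $x^*\in C$ with $Ax^*\in Q$ such that

$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C,\tag{1.1}$$

$$\langle g(Ax^*),v-Ax^*\rangle\ge0\quad\text{for all }v\in Q.\tag{1.2}$$

We write $VI(C,f)$ for the solution set of (1.1) and $\Gamma$ for that of the SVIP.

Censor, Gibali and Reich [2] combined $G=P_C(I-\lambda f)$ and $G'=P_Q(I-\lambda g)$ in the iteration

$$x_{n+1}=G\big(x_n-\tau A^*(I-G')Ax_n\big).\tag{1.3}$$

For split feasibility, López et al. [3] chose $\tau$ without using $\|A\|$. Cholamjiak, Shehu and Yao [4] added a rule which, applied to a map $S$ and after a shift of indices, reads

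$$y_n=\omega_n+\Theta_n(\omega_n-\omega_{n-1}),\qquad \omega_{n+1}=(1-\beta_{n+1})\omega_n+\beta_{n+1}Sy_n,\qquad\Theta_n=\frac{1-2\beta_n}{\beta_n}.\tag{1.4}$$

Madu, Iyiola and Wade [1] carried (1.4) over to the SVIP. They emphasize that $\Theta_n$ may exceed one, and they name the cocoercivity of $f$ and $g$ as the main limitation of their work. We show that these two points are connected.

For merely monotone Lipschitz $f$, the iterates of $G$ can diverge. The usual remedies change the step. The extragradient and forward-backward-forward methods [5, 6] evaluate $f$ twice. The reflected and golden ratio methods [7–9] correct the forward term or evaluate it away from the base point. Monotone SVIPs have also been treated by modified steps [10]. Sharp results exist for individual methods: Soe, Tam and Vetrivel [11] found the parameter range of the golden ratio algorithm, and Shehu [12] showed that $1/(2L)$ is the exact step bound of the forward-reflected-backward method for inclusions. The exact bound of the projected reflected gradient method is stated as open in [13].

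Closer to our setting, the flow $\dot y=Gy-y$ is stable for smooth monotone $f$ [14]. Pethick, Xie and Cevher [15] proved that a two-step Lookahead average of plain forward steps converges when there is no constraint. Shugart and Altschuler [16] obtained convergence for unconstrained min-max problems with negative, asymmetric step sizes.

**Question:** Which inertial or averaging rules, applied to $G$ itself, solve constrained monotone Lipschitz problems?

Our answer has four parts.

- For the regular schemes of Definition 2.2, a uniform residual estimate holds for small steps if and only if one scalar condition holds (Theorem 3.4). The weights may be negative and may vary in time with no monotonicity or on-line rule.
- For Mann matrices [17] with exponential memory and a uniformly positive weight on the latest point, the condition says that a step count is more dispersed than a Poisson variable (Lemma 2.5).
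- For (1.4), the threshold is $\Theta=1$ (Theorem 3.5). For constant $\Theta\ge13$, the exact step-size range is obtained (Theorem 3.6).
- For the SVIP, inertia cannot repair (1.3) (Example 4.3). Moving the coupling term inside the projections gives a method that converges for small step parameters (Theorem 3.7).

Testing a normal vector against averages of other iterates is the idea behind Zames–Falb multipliers [18], which were brought into optimization in [19]. Random walks were used to study Mann iterations in [20]. To handle time-varying weights, we construct a multiplier containing a corrector, in the sense of homogenization theory.

Section 2 gives the definitions and two lemmas. Section 3 states the algorithms and proves the theorems. Section 4 contains examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $N_C$ is the normal cone of $C$. We write $\Delta a_n=a_n-a_{n-1}$. The letter $K$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on the constants in the following definitions.

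### 2.1. Important definitions

**Definition 2.1.** A *scheme* is a real array $(w_{nj})_{j<n}$ with indices in $\mathbb Z$. Started at time $m$ from a point $u$, it forms

$$y_n=u-\sum_{j=m}^{n-1}w_{nj}r_j,\qquad r_j=y_j-x_j,\tag{2.1}$$

where $x_j$ is the output computed from $y_j$. We put $r_j=0$ and $x_j=y_j=u$ for $j<m$.

Any prescribed affine combination of $u$ and earlier outputs can be written in this form.

**Definition 2.2.** A scheme is *regular* if it has the following two properties.

(R1) There are numbers $w_j$ in a compact subinterval of $(0,\infty)$ and $\varrho\in(0,1)$ such that $e_{nj}:=w_{nj}-w_j$ satisfies $|e_{nj}|\le K\varrho^{n-j}$.

(R2) For some $\gamma>0$ and every finitely supported real sequence $\xi$,

$$\mathcal E(\xi):=\sum_nw_n\Big\langle\xi_n,\big(1-\tfrac{w_n}2\big)\xi_n+\sum_{j<n}e_{nj}\xi_j\Big\rangle\ge\gamma\sum_nw_n\|\xi_n\|^2.$$

Property (R2) extends to square-summable $H$-valued sequences, by coordinates and continuity. Put $s_n=u-\sum_{j<n}w_jr_j$, so that $y_n=s_n-\sum_{j<n}e_{nj}r_j$. Expanding squares gives, for every $z$,

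$$\sum_{n<M}w_n\langle r_n,x_n-z\rangle=\tfrac12\|u-z\|^2-\tfrac12\|s_M-z\|^2-\mathcal E(r\mathbf 1_{n<M}).\tag{2.2}$$

For a firmly nonexpansive map with fixed point $z$, the left side is nonnegative. Thus (R2) is the inequality that yields the usual energy estimate for such maps.

**Definition 2.3.** For a regular scheme, put

$$E_n=\sum_{j<n}e_{nj},\qquad\kappa_n=w_n(2E_n-w_n),\qquad S(m,n)=\sum_{j=m}^{n-1}\kappa_j.$$

The scheme is *overdispersed* if, for some $\kappa>0$,

$$S(m,n)\ge\kappa(n-m)-K\qquad\text{for all }m<n.\tag{2.3}$$

### 2.2. Useful lemmas

If $x_j=Gy_j$ with $G$ linear, then $y_n=p_{m,n}(G)u$ for a polynomial with $p_{m,n}(1)=1$.

**Lemma 2.4.** *For a regular scheme, $(\log p_{m,n})''(1)=S(m,n)+O(1)$, uniformly in $m<n$.*

*Proof.* Let $t_n=\sum_{j=m}^{n-1}w_j$ and $E_n^m=\sum_{j=m}^{n-1}e_{nj}=E_n+O(\varrho^{n-m})$. By (2.1), $p_{m,n}(1-\epsilon)=1-\epsilon a_n+\epsilon^2b_n+O(\epsilon^3)$, where $a_n=t_n+E_n^m$ and

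$$b_n=\sum_{j=m}^{n-1}w_{nj}a_j=\tfrac12t_n^2+\sum_{j=m}^{n-1}\big(w_jE_j^m-\tfrac12w_j^2\big)+E_n^mt_n+O(1).$$

The required derivative is $2b_n-a_n^2$. □

**Lemma 2.5.** *Let $y_n=\sum_{j<n}a_{nj}x_j$, where*

$$a_{nj}\ge0,\qquad\sum_ja_{nj}=1,\qquad a_{n,n-1}\ge\delta>0,\qquad a_{nj}\le K\varrho^{n-j}.$$

*This scheme is regular. Let $N_{m,n}$ count the sites of $[m,n)$ visited by the Markov chain that starts at $n$ and has transition probabilities $a_{ij}$. The scheme is overdispersed if and only if, for some $\kappa>0$,*

$$\operatorname{Var}N_{m,n}-\mathbb EN_{m,n}\ge\kappa(n-m)-K\qquad\text{for all }m<n.$$

*Proof.* Substituting $x_j=y_j-r_j$ shows that $w_{nj}$ is the probability that the chain started at $n$ visits $j$.

Start the chain above $k$, and let $J$ be its first position not exceeding $k$. Each site is visited at most once, so $\mathbb P(J\le k-i)\le K\varrho^i$. Choose $i_0$ for which this bound is at most $1/2$. Applying it at level $k+i_0$ and then taking unit steps gives $w_{nk}\ge\alpha:=\delta^{i_0}/2$ for all $n>k$.

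Fix $j$. Let $\phi(n)=w_{nj}$ for $n>j$, with $\phi(j)=1$ and $\phi(n)=0$ for $n<j$. Let $o_k\le1$ be the oscillation of $\phi$ on $[k,\infty)$. For $n>k\ge j$ we have $\phi(n)=\mathbb E\phi(J)$. Couple two landing positions so that both equal $k$ with probability $\alpha$. For every $d\ge0$ this gives

$$o_{k+1}\le(1-\alpha)o_{k-d}+2K\sum_{i>d}\varrho^io_{k-i}.$$

Choose $d$ large, and then $\varrho_1\in(\varrho,1)$ close to one, so that

$$(1-\alpha)\varrho_1^{-d-1}+2K\sum_{i>d}\varrho^i\varrho_1^{-i-1}\le1.$$

Induction gives $o_k\le\varrho_1^{k-j}$. This proves (R1), with $w_j\in[\alpha,1]$.

The chain crosses each level below its starting point exactly once. Sending the starting point to infinity gives $\sum_{n>k\ge j}w_na_{nj}=1$ for every $k$. For finitely supported $\xi$, put $\chi_n=\xi_n+\sum_{j<n}w_{nj}\xi_j$. Then $\xi_n=\sum_ja_{nj}(\chi_n-\chi_j)$, and $\chi_n$ tends exponentially to $\chi_\infty=\sum_jw_j\xi_j$. Telescoping yields $\sum_{n,j}w_na_{nj}(\chi_n^2-\chi_j^2)=\chi_\infty^2$. Therefore, by Jensen's inequality,

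$$\mathcal E(\xi)=\sum_nw_n\xi_n\chi_n-\tfrac12\chi_\infty^2=\tfrac12\sum_{n,j}w_na_{nj}(\chi_n-\chi_j)^2\ge\tfrac12\sum_nw_n\xi_n^2.$$

This is (R2). Finally, $p_{m,n}(t)=\mathbb E\,t^{N_{m,n}}$, so Lemma 2.4 gives the last assertion. □

## 3. Main results: proposed algorithms and convergence analysis

### 3.1. Proposed algorithms

**Assumption A:**

(A1) $C\subseteq H$ is nonempty, closed and convex.

(A2) $f:H\to H$ is monotone and $L$-Lipschitz.

(A3) $VI(C,f)\ne\emptyset$.

For $\lambda>0$, we write $F=\lambda f$ and $\ell=\lambda L$.

---

**Algorithm 3.1** General inertial projection method

1: Choose a regular scheme, a starting time $m$ and $u\in C$. Set $n=m$.

2: Form $y_n$ by (2.1).

3: Compute $x_n=P_C(y_n-\lambda f(y_n)-c_n)$ and $r_n=y_n-x_n$.

4: Increase $n$ by one and return to 2.

---

The term $c_n$ is reserved for the split problem. The *plain* algorithm has $c_n=0$.

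---

**Algorithm 3.2** Relaxed inertial projection method

1: Choose $\beta_n$ in a compact subinterval of $(0,1)$, and put $\Theta_n=(1-2\beta_n)/\beta_n$. Take $\omega_{-1}=\omega_0=u\in C$.

2: For $n\ge0$, compute

$$y_n=\omega_n+\Theta_n(\omega_n-\omega_{n-1}),\qquad x_n=P_C(y_n-\lambda f(y_n)),\qquad\omega_{n+1}=(1-\beta_{n+1})\omega_n+\beta_{n+1}x_n.$$

---

**Algorithm 3.3** Self-adaptive method for the SVIP

1: Choose $\beta_n,\Theta_n$ as above and $\rho>0$. Take $\omega_{-1}=\omega_0\in C$ and $\omega'_{-1}=\omega'_0\in Q$.

2: For $n\ge0$, compute $y_n=\omega_n+\Theta_n\Delta\omega_n$, $v_n=\omega_n'+\Theta_n\Delta\omega_n'$ and $d_n=Ay_n-v_n$. Put

$$\tau_n=\frac{\rho\|d_n\|^2}{\|A^*d_n\|^2+\|d_n\|^2}\qquad(\tau_n=0\text{ if }d_n=0).$$

3: Compute

$$x_n=P_C(y_n-\lambda f(y_n)-\tau_nA^*d_n),\qquad x_n'=P_Q(v_n-\lambda g(v_n)+\tau_nd_n).$$

4: Update $\omega_{n+1}=(1-\beta_{n+1})\omega_n+\beta_{n+1}x_n$ and $\omega'_{n+1}=(1-\beta_{n+1})\omega'_n+\beta_{n+1}x'_n$.

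---

**Remark 3.1.** (a) Algorithm 3.2 is the case $A=0$ of Algorithm 3.2 in [1]. No correction has been added. We set $\beta_n=\beta_0$ for $n<0$.

(b) Algorithm 3.3 uses $f,g,P_C,P_Q,A,A^*$ once per iteration. It stores variables in both spaces. It does not use $\|A\|$ or a projection onto the graph of $A$.

### 3.2. Convergence analysis

#### 3.2.1. Convergence analysis of Algorithm 3.1

The projection step gives $r_n-F(y_n)-c_n\in N_C(x_n)$. For $z\in VI(C,f)$, we also have $\langle F(y_n)-F(z),y_n-z\rangle\ge0$ and $\langle F(z),x_n-z\rangle\ge0$. These three facts imply

$$\langle r_n,x_n-z\rangle\ge\langle c_n,y_n-z\rangle-\langle F(y_n)-F(z)+c_n,r_n\rangle.\tag{3.1}$$

**Lemma 3.2.** *Under Assumption A, suppose that $(y_n)$ is bounded and $\sum(\|r_n\|^2+\|c_n\|^2)<\infty$. Every weak cluster point of $(y_n)$ belongs to $VI(C,f)$. If each such point $z$ satisfies $\langle c_n,y_n-z\rangle\ge0$ for all $n$, then $(y_n)$ converges weakly.*

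*Proof.* Write $F_n=F(y_n)$. The vectors $r_n-c_n+F(x_n)-F_n\in(F+N_C)(x_n)$ tend to zero. The operator $F+N_C$ is maximal monotone, so its graph is sequentially weak-strong closed [21]. This proves the first assertion.

By (R1), the sequences $\epsilon_n=x_n-s_n$, $\Delta x_n$ and $\Delta F_n$ are square-summable. Test the normal vector at $x_n$ against $x_{n+1}$, using $x_n-x_{n+1}=w_nr_n+\epsilon_n-\epsilon_{n+1}$. Up to summable terms, this gives

$$w_n\langle F_n,r_n\rangle\le\langle F_{n+1},\epsilon_{n+1}\rangle-\langle F_n,\epsilon_n\rangle.$$

Let $z$ be a weak cluster point. By (3.1), again up to summable terms,

$$\tfrac12\|s_{n+1}-z\|^2-\tfrac12\|s_n-z\|^2\le w_n\langle F_n,r_n\rangle+\langle F(z),s_{n+1}-s_n\rangle.$$

Thus the bounded sequence $\frac12\|s_n-z\|^2-\langle F(z),s_n\rangle-\langle F_n,\epsilon_n\rangle$ is nonincreasing up to summable errors, and it converges. Its last term tends to zero.

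For two cluster points $z,z'$, subtraction shows that $\langle s_n,z-z'+F(z)-F(z')\rangle$ converges. Since $y_n-s_n\to0$, it follows that $\langle z-z',z-z'+F(z)-F(z')\rangle=0$. Monotonicity gives $z=z'$. □

**Theorem 3.3.** *Let the scheme be regular and overdispersed. There are $\ell_0,\rho_0,K>0$ with the following property. Suppose Assumption A holds, $\lambda L\le\ell_0$, $0<\rho\le\rho_0$, and $z\in VI(C,f)$ satisfies*

$$\|c_n\|^2\le\rho\langle c_n,y_n-z\rangle\qquad\text{for all }n.\tag{3.2}$$

*Then*

$$\sup_n\|y_n-z\|^2+\sum_n\big(\|r_n\|^2+\rho^{-1}\|c_n\|^2\big)\le K\big(\|u-z\|^2+\lambda^2\|f(z)\|^2\big).\tag{3.3}$$

*Proof.* Without cocoercivity, (3.1) leaves the error $\langle F(y_n),r_n\rangle$, which is of first order in $r_n$. We bound its sum by roughly $\sum w_n\|r_n\|^2$. We then show that the residual varies slowly, so that overdispersion makes $\mathcal E(r)$ strictly larger than this bound.

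**Step 1: truncation.** Fix $N>m$. Run the algorithm for $m\le n<N$, and continue it for $n\ge N$ with $f$ and $c_n$ replaced by zero. Put $F_n=F(y_n)$ for $m\le n<N$, and $F_n=c_n=0$ otherwise. For every $n\in\mathbb Z$,

$$\eta_n:=r_n-F_n-c_n\in N_C(x_n).$$

Partition $\mathbb R$ into consecutive intervals $I_n=[t_n,t_{n+1})$ of lengths $w_n$. Identify sequences with step functions on this partition. Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to $L^2(\mathbb R;H)$. In such pairings, $F$ means the step function with values $F_n$.

By (2.2), (3.1) and (3.2), for every $M\ge N$,

$$\tfrac12\|s_M-z\|^2+\mathcal E(r\mathbf 1_{n<M})+\rho^{-1}\|c\|_2^2\le\tfrac12\|u-z\|^2+(F+c,r)+\|F(z)\|\,\|u-s_N\|.\tag{3.4}$$

The right side does not depend on $M$. Hence $r\in L^2$, and $(s_n)$ and $(x_n)$ are bounded. Put

$$D=\Big(\sum_n\|\Delta F_n\|^2\Big)^{1/2}+\|c\|_2.$$

**Step 2: smoothing operators.** Let $s(t)$ interpolate $s(t_n)=s_n$ linearly, so that $s'=-r$. For $\phi\in L^2$, let $\phi_n$ be its mean on $I_n$, and let $\Pi\phi$ be the corresponding step function. Define a bounded operator by

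$$(\mathsf E\phi)(t)=(1-(t-t_n))\phi_n+\sum_{j<n}e_{nj}\phi_j\qquad(t\in I_n).$$

Then $x=s-\mathsf Er$, and $(\phi,\mathsf E\phi)=\mathcal E(\phi)$ for step functions. The scalar function $E(t)=1-(t-t_n)+E_n$, $t\in I_n$, is bounded and satisfies $\int_{I_n}(E-1)=\kappa_n/2$. For $\phi\in H^1$, property (R1) and Young's convolution inequality give

$$\|\phi-\Pi\phi\|_2+\|\mathsf E\phi-E\phi\|_2\le K\|\phi'\|_2.\tag{3.5}$$

Take $T\ge1+66\|E\|_\infty$, to be fixed later. Below, $K$ is independent of $T$, while $K_T$ may depend on it. Let

$$h(t)=\frac2{\pi T}\Big(1+\frac{t^2}{T^2}\Big)^{-2}.$$

This even probability density satisfies

$$|h'|\le\frac2Th,\qquad(h*h)(t)\le2h(t/2)\le32h(t).\tag{3.6}$$

Write $\mathsf h\phi=h*\phi$ and $\mathsf k\phi=h'*\phi$, so that $\|\mathsf h\|\le1$ and $\|\mathsf k\|\le2/T$. Put $\bar r=\mathsf hr$ and $\tilde r=r-\bar r$.

The function $\psi(t)=\mathbf 1_{t>0}-\int_{-\infty}^th$ is odd and is $O(|t|^{-3})$ at infinity. Hence it has an integrable primitive $\Psi$, and

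$$(I-\mathsf h)s=-\psi*r,\qquad(r,\psi*r)=0,\qquad\mathsf kx=-\bar r-\mathsf k\mathsf Er.\tag{3.7}$$

For $\phi\in H^1$, summation by parts gives $(F,\phi')=-\sum_n\langle\Delta F_n,\phi(t_n)\rangle$. Also, $\sum_n\|\phi(t_n)\|^2\le K\|\phi\|_{H^1}^2$. Apply this to the three derivatives

$$\psi*r=(\Psi*r)',\qquad(I-\mathsf h)\phi=(\psi*\phi)',\qquad\mathsf k\phi=(\mathsf h\phi)'.$$

If $\|\phi\|_2\le K\|r\|_2$ and $\chi$ is any of these three functions, we obtain

$$|(F+c,\chi)|\le K_TD\|r\|_2.\tag{3.8}$$

**Step 3: the first-order error.** Define $q_1=\mathsf hx+\frac T2\mathsf kx$. By (3.6), this is an average of $x$ against a probability density. Thus $q_1(t)\in C$ and $(\eta,x-q_1)\ge0$. By (3.7),

$$\tfrac2T(x-q_1)=r-(I-\mathsf h)r+\mathsf k\mathsf Er-\tfrac2T\big(\psi*r+(I-\mathsf h)\mathsf Er\big).$$

Its inner product with $r$ is at most $(r,\mathsf hr)+K\|r\|_2^2/T$. Estimate (3.8) applies to every term except the first. Therefore

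$$(F+c,r)\le(1+K/T)\|r\|_2^2+K_TD\|r\|_2.\tag{3.9}$$

**Step 4: slow variation of the residual.** Define

$$q_2=\mathsf hx+(I-\mathsf h)(E\,\mathsf kx).$$

The second term is the corrector. It cancels the oscillation of $x$ caused by the varying weights.

The kernel expressing $q_2(t)$ in terms of $x(t')$ has total mass one, since $\int h'=0$. By (3.6), it is at least

$$h(t-t')\big(1-66\|E\|_\infty/T\big)\ge0.$$

Hence $q_2(t)\in C$ and $(\eta,x-q_2)\ge0$.

By (3.7), $x-E\mathsf kx=s-\mathsf E\tilde r+\epsilon$, where $\epsilon=E\bar r-\mathsf E\bar r+E\mathsf k\mathsf Er$. Estimate (3.5) gives $\|\epsilon\|_2\le K\|r\|_2/T$. Consequently,

$$x-q_2=-\psi*r+(I-\mathsf h)(\epsilon-\mathsf E\tilde r).$$

Using (3.7), (3.8) and the symmetry of $\mathsf h$, we find

$$(\tilde r,\mathsf E\tilde r)\le\frac KT\|r\|_2^2+K_TD\|r\|_2.$$

Moreover, $\|\tilde r-\Pi\tilde r\|_2=\|\bar r-\Pi\bar r\|_2\le K\|r\|_2/T$. Applying (R2) to $\Pi\tilde r$ now yields

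$$\gamma\|\tilde r\|_2^2\le\frac KT\|r\|_2^2+K_TD\|r\|_2.\tag{3.10}$$

**Step 5: overdispersion.** By (2.3), there is $\kappa'>0$ such that $P(t)=\int_0^t(E-1-\kappa')$ satisfies $P(b)-P(a)\ge-K$ whenever $a<b$. The nondecreasing Lipschitz function $P^*(t)=\sup_{a\le t}P(a)$ therefore satisfies $0\le P^*-P\le K$. For $\varphi(t)=\|\bar r(t)\|^2$, integration by parts gives

$$\int P'\varphi\ge\int(P^*-P)\varphi'\ge-\frac KT\|r\|_2^2.$$

Together with (3.5) and $r=\bar r+\tilde r$, this implies

$$\mathcal E(r)\ge(1+\kappa'-K/T)\|r\|_2^2-K\|\tilde r\|_2\|r\|_2.$$

Bound the last product by $\frac{\kappa'}4\|r\|_2^2+K\|\tilde r\|_2^2$, and use (3.9) and (3.10). Fix $T$ large enough, and absorb $K_T$ into $K$. We obtain

$$\mathcal E(r)-(F+c,r)\ge\tfrac{\kappa'}2\|r\|_2^2-KD\|r\|_2,\qquad(F+c,r)\le2\|r\|_2^2+KD\|r\|_2.\tag{3.11}$$

**Step 6: conclusion.** Put $R=\|u-z\|+\|F(z)\|$ and $\Lambda^2=\|r\|_2^2+\|s_N-z\|^2$. Insert the first inequality of (3.11) into (3.4) with $M\to\infty$, and the second with $M=N$. This gives

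$$\Lambda^2+\rho^{-1}\|c\|_2^2\le K(R^2+R\Lambda+D\Lambda).$$

By (R1), $\sum\|\Delta y_n\|^2\le K\|r\|_2^2$ and $\|y_{N-1}-z\|\le K\Lambda$. For $\ell\le1$, the Lipschitz bound, including the jumps of $F_n$ at $m$ and $N$, gives $D\le K(R+\ell\Lambda)+\|c\|_2$. Hence

$$\Lambda^2+\rho^{-1}\|c\|_2^2\le K\big(R^2+R\Lambda+\ell\Lambda^2+\|c\|_2\Lambda\big).$$

For small enough $\ell_0$ and $\rho_0$, Young's inequality gives $\Lambda^2+\rho^{-1}\|c\|_2^2\le KR^2$. Since $N$ was arbitrary, (3.3) follows. □

By the *rotation problem* we mean $C=H=\mathbb C\simeq\mathbb R^2$ and $f(y)=iLy$. Its only solution is zero.

**Theorem 3.4.** *For the plain Algorithm 3.1 with a regular scheme, the following are equivalent.*

*(a) The scheme is overdispersed.*

*(b) There are $\ell_0,K>0$ such that, for every problem satisfying Assumption A, every $\lambda L\le\ell_0$, every starting time $m$, every $u\in C$ and every $z\in VI(C,f)$,*

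$$\sum_{n\ge m}\|y_n-Gy_n\|^2\le K\big(\|u-z\|^2+\lambda^2\|f(z)\|^2\big).$$

*(c) Statement (b) holds for the rotation problems.*

*When these conditions hold, $\ell_0$ can be chosen so that $(x_n)$ and $(y_n)$ also converge weakly to a point of $VI(C,f)$. If instead $\liminf_{n\to\infty}S(m,n)/(n-m)<0$, then the iterates for the rotation problem are unbounded for all sufficiently small $\lambda>0$ and all $u\ne0$.*

*Proof.* Theorem 3.3 and Lemma 3.2 give (a)⇒(b) and weak convergence. The implication (b)⇒(c) is immediate.

For the rotation problem, $r_n=i\ell y_n$. Let $u\ne0$. We claim that, for small $\ell$ and uniformly in $n\ge m$,

$$y_n/s_n=1-i\ell E_n^m+O(\ell^2).\tag{3.12}$$

Put $K_1=1+\sup_n\sum_j|e_{nj}|$. Assume inductively that $s_j\ne0$ and $|y_j/s_j-1|\le K_1\ell\le1/2$ for $m\le j<n$. Then $|s_{j+1}/s_j-1|\le K\ell$, so $s_n\ne0$ and, for small $\ell$,

$$|y_j/s_n-1|\le K\ell(n-j)\varrho^{-(n-j)/2}.$$

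Substitution into $y_n=s_n-i\ell\sum_{j=m}^{n-1}e_{nj}y_j$ proves (3.12) and closes the induction.

It follows that $|s_{n+1}/s_n|^2=1-\ell^2w_n(2E_n^m-w_n)+O(\ell^3)$. Therefore

$$|s_n|^2=|u|^2\exp\big(-\ell^2S(m,n)+O(\ell^2+\ell^3(n-m))\big).\tag{3.13}$$

This proves the assertion about unbounded iterates.

Now assume (c). By (3.12) and (3.13), there is $K_2$ such that

$$\ell^2\sum_{n=m+1}^{m+W}e^{-\ell^2S(m,n)}\le K_2$$

for all $m$, whenever $\ell$ is small and $\ell^3W\le1$. Choose a large integer $W$ and take $\ell^2=3K_2/W$. Some term of the sum is at most $1/3$. Thus every $m$ admits $n\in(m,m+W]$ with

$$S(m,n)\ge\ell^{-2}\ge\frac{n-m}{3K_2}.$$

Any integer interval splits into such intervals and a remainder of length less than $W$. Since $(\kappa_n)$ is bounded, (2.3) follows. □

#### 3.2.2. Convergence analysis of Algorithm 3.2

**Theorem 3.5.** *Algorithm 3.2 is a regular scheme. With $b_n=1-2\beta_n$,*

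$$\kappa_n=\tfrac12\big(B_n-\tfrac12\big),\qquad B_n=b_n+b_nb_{n-1}+b_nb_{n-1}b_{n-2}+\cdots.\tag{3.14}$$

*(a) If $\inf\Theta_n>1$, the iterates converge weakly to a solution under Assumption A whenever $\lambda L\le\ell_0$. Here $\ell_0>0$ depends only on $\inf\Theta_n$ and $\sup\Theta_n$.*

*(b) If $\sup\Theta_n<1$, the iterates for the rotation problem are unbounded for all sufficiently small $\lambda>0$ and all $u\ne0$.*

*(c) If $\Theta_n\equiv\Theta\le1$, then for every $\lambda,L>0$ convergence fails on some problem satisfying Assumption A.*

*Proof.* The recursion gives $y_n=(1-\beta_n)x_{n-1}+\beta_n\omega_{n-1}$, and $\omega_{n-1}$ is an average of earlier outputs with exponentially decaying weights. Hence Lemma 2.5 applies, and $y_n\in C$.

Put $s_n=(x_{n-1}+\omega_{n-1})/2$ and $\delta_n=(x_{n-1}-\omega_{n-1})/2$. Then

$$y_n=s_n+b_n\delta_n,\qquad s_{n+1}=s_n-\tfrac12r_n,\qquad\delta_{n+1}=b_n\delta_n-\tfrac12r_n.$$

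Thus $w_{nj}=\frac12(1+b_n\cdots b_{j+1})$, which proves (3.14).

We have $b_n=\Theta_n/(\Theta_n+2)$. In case (a), a geometric series gives $B_n\ge\frac12\inf\Theta_n>\frac12$. In case (b), put $t=\frac12\max\{0,\sup\Theta_n\}$. Each map $B\mapsto b_n(1+B)$ preserves $[-1-t,t]$, so $B_n\le t<\frac12$. Theorems 3.3 and 3.4 now give (a) and (b).

For constant $\Theta$, the recursion for $\omega_n$ on the rotation problem has characteristic polynomial

$$(\Theta+2)\zeta^2-(\Theta+1)(2-i\ell)\zeta+\Theta(1-i\ell).$$

By the Schur–Cohn test, both roots of $a\zeta^2+b\zeta+c$ lie in the open unit disc if and only if $|\bar ab-c\bar b|<|a|^2-|c|^2$. Here this reads

$$(\Theta+1)\,|4-\Theta\ell^2-2i\ell|<4(\Theta+1)-\Theta^2\ell^2.$$

Squaring gives the necessary condition

$$\Theta^2(2\Theta+1)\ell^2<4(\Theta^2-1).\tag{3.15}$$

If (3.15) fails, the stable subspace of the recursion is zero or an eigenline $\mathbb C(\zeta,1)$ with $|\zeta|<1$. It does not contain the initial state $(u,u)$ when $u\ne0$, so the iterates do not tend to the solution. For $\Theta\le1$, (3.15) fails for every small $\ell>0$. A slower rotation is still $L$-Lipschitz, which proves (c). □

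**Theorem 3.6.** *Let $\Theta_n\equiv\Theta\ge13$ and $L>0$. Algorithm 3.2 converges weakly to a solution for every problem satisfying Assumption A and every $u\in C$ if and only if*

$$\lambda L<\ell_*:=\frac2\Theta\sqrt{\frac{\Theta^2-1}{2\Theta+1}}.$$

*Proof.* Necessity follows from (3.15). Suppose $\ell<\ell_*$, and fix a solution $z$.

**Step 1: multipliers.** Let $\zeta$ denote the forward shift and also its Fourier symbol. Put $\sigma=2-\zeta-\zeta^{-1}$. Then $x=X\omega$, $y=Y\omega$ and $r=-W\omega$, where

$$X=(\Theta+2)\zeta-(\Theta+1),\qquad Y=\Theta+1-\Theta\zeta^{-1},\qquad W=X-Y.$$

Set

$$a=\Theta(\Theta+2),\quad d=(\Theta+1)(\Theta+2),\quad\sigma_0=\frac{2(\Theta-1)}a,\quad b=\frac{2d}{\Theta(2\Theta+1)}.$$

On the unit circle, $|X|^2=1+d\sigma$, $|Y|^2=1+\Theta(\Theta+1)\sigma$ and $|W|^2=\sigma(4+a\sigma)$. Hence

$$2\operatorname{Re}(W\bar Y)=a\sigma(\sigma_0-\sigma),\qquad|W|^2-\ell_*^2|Y|^2=(\sigma-\sigma_0)(a\sigma+b).\tag{3.16}$$

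Define

$$p=\frac d{1+2d\sigma_0},\quad\nu=\frac{a(1-p\sigma_0)}{2b},\quad\mu=2\nu-p,\quad\epsilon_0=\Theta p,\quad\epsilon_1=\frac{(3\Theta+4)(\Theta+2)}{\Theta+1}p.$$

Then $p\ge1$ and

$$\frac\nu p=\frac{\Theta(2\Theta+1)(2\Theta^2+\Theta-2)}{4(\Theta+1)^2(\Theta+2)}\ge\Theta-3.$$

In particular, $\mu>0$. Since $8(\Theta+2)\le\Theta(\Theta-3)$ for $\Theta\ge13$,

$$(\epsilon_0+\epsilon_1)^2\le16(\Theta+2)^2p^2\le2a\nu p.\tag{3.17}$$

Put $V=(\epsilon_0-\epsilon_1\zeta)\sigma(\sigma-\sigma_0)$. At the zero of $X$ we have $\sigma=-1/d$ and $Y=1/(\Theta+1)$, and substitution shows that $(1-p\sigma)Y+V$ vanishes there. Its coefficient of $\zeta^{-2}$ also vanishes. Therefore

$$U:=\frac{(1-p\sigma)Y+V}X=u_{-1}\zeta^{-1}+u_0+u_1\zeta+u_2\zeta^2,\qquad U(1)=1.$$

Comparing coefficients gives

$$(\Theta+2)u_2=-\epsilon_1,\qquad(\Theta+2)u_1=\epsilon_0+(4-\sigma_0)\epsilon_1+(\Theta+1)u_2,$$

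$$(\Theta+1)u_{-1}=\Theta-(3\Theta+1)p+(4-\sigma_0)\epsilon_0+\epsilon_1.$$

Thus $u_2<0$, $u_1\le14p$ and $u_{-1}\le6p$, while $2\nu\ge20p$. It follows that

$$Z:=2\nu\sigma+U=1+\sum_{j\in\{-1,1,2\}}h_j(1-\zeta^j)\qquad\text{with }h_j\ge0.\tag{3.18}$$

By construction,

$$ZX-(1+\mu\sigma)Y-2\nu\sigma W=V.\tag{3.19}$$

**Step 2: a summed inequality.** Let $(\omega_n)$ and $(F_n)$ be arbitrary sequences that are constant near $-\infty$ and near $+\infty$. Define $x,y,r$ by the filters above, and put

$$\begin{aligned}\mathcal Q_n={}&\langle r_n-F_n,(Zx)_n-z\rangle+\langle F_n,y_n-z\rangle\\&+\mu\langle\Delta F_n,\Delta y_n\rangle+\nu\big(\ell_*^2\|\Delta y_n\|^2-\|\Delta F_n\|^2\big).\end{aligned}$$

We claim that

$$\sum_n\mathcal Q_n\le\|\omega_{-\infty}-z\|^2-\|\omega_{+\infty}-z\|^2.\tag{3.20}$$

The sum $\sum\langle r_n,\omega_n-z\rangle$ equals the right side of (3.20) plus $(\Theta+1)\sum\|\Delta\omega_n\|^2$. By (3.19), $ZX-Y$ is divisible by $\sigma$. After summation by parts, the left side of (3.20) minus the right side is therefore a translation-invariant quadratic form in the finitely supported sequences $\Delta\omega$ and $\Delta F$.

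For $\zeta\ne1$, put $\hat\omega=\widehat{\Delta\omega}/(1-\zeta^{-1})$, define $\hat F$ in the same way, and let $\hat\eta=-W\hat\omega-\hat F$. By Parseval's identity and (3.19), this form is the mean over the unit circle of

$$\operatorname{Re}\langle\hat\eta,V\hat\omega\rangle-\nu\sigma\|\hat\eta\|^2-\Big[(1+\mu\sigma)\operatorname{Re}(W\bar Y)+\nu\sigma\big(|W|^2-\ell_*^2|Y|^2\big)\Big]\|\hat\omega\|^2.$$

By (3.16), the bracket equals $\frac{ap}2\sigma(\sigma-\sigma_0)^2$. Also, $|V|\le(\epsilon_0+\epsilon_1)\sigma|\sigma-\sigma_0|$. Inequality (3.17) makes the integrand nonpositive, which proves (3.20).

**Step 3: the actual iterates.** Now let $F_n=F(y_n)$. For $n\ge1$, the first term of $\mathcal Q_n$ is nonnegative by (3.18) and the projection inequality. The second is nonnegative because $y_n\in C$, $f$ is monotone and $z$ is a solution. Hence

$$\mathcal Q_n\ge\nu(\ell_*^2-\ell^2)\|\Delta y_n\|^2.$$

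For $N\ge6$, extend the finite sequences $(\omega_n,F_n)_{0\le n\le N}$ by constants in both directions. This preserves $\mathcal Q_n$ for $1\le n\le N-3$, and gives $\mathcal Q_n=0$ for $n\le-3$ and $n\ge N+2$.

The remaining terms near zero are bounded in terms of $\Theta$, $\|u-z\|$ and $\|F(z)\|$, since $\|x_n-z\|\le\|y_n-z\|+\|F_n\|$. Put $\delta_N=\max_{N-5\le j\le N}\|\Delta\omega_j\|$. The remaining terms near $N$ are bounded in absolute value by a constant times

$$\big(\|\omega_N-z\|+\|F(z)\|+\delta_N\big)\delta_N.$$

Apply (3.20), use $|Y|\ge1$ to compare $\sum\|\Delta y_n\|^2$ with $\sum\|\Delta\omega_n\|^2$, and use Young's inequality. We obtain

$$\|\omega_N-z\|^2+\sum_{n\le N}\|\Delta\omega_n\|^2\le K_1(1+\delta_N^2),\tag{3.21}$$

where $K_1$ depends only on $\Theta,\ell,\|u-z\|$ and $\|F(z)\|$.

If $C$ is bounded, so is $(\delta_N)$. Then (3.21) makes $\Delta\omega$ square-summable, and $\delta_N\to0$. Letting $N\to\infty$ gives $\sum\|\Delta\omega_n\|^2\le K_1$. A second use of (3.21) gives $\sup_n\|x_n-z\|\le K_2$, where $K_2$ depends on the same four quantities and not on $C$.

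For general $C$, intersect it with a closed ball centred at $z$ of radius greater than $K_2+\|u-z\|$. The point $z$ remains a solution. All projections for the restricted problem lie in the open ball, so they are also projections onto $C$. The two iterations therefore coincide.

Thus $(y_n)$ is bounded and $r=-W\omega$ is square-summable. Lemma 3.2 completes the proof. □

#### 3.2.3. Convergence analysis of Algorithm 3.3

**Theorem 3.7.** *Let $f$ and $g$ be monotone and $L$-Lipschitz, let $\Gamma\ne\emptyset$, and suppose $1<\inf\Theta_n\le\sup\Theta_n<\infty$. There are $\ell_0,\rho_0>0$, depending only on these two bounds, such that for $\lambda L\le\ell_0$ and $\rho\le\rho_0$, the sequence $(y_n)$ of Algorithm 3.3 converges weakly to a point of $\Gamma$. Moreover,*

$$\sum_n\big(\|y_n-Gy_n\|^2+\|Ay_n-G'Ay_n\|^2\big)<\infty.$$

*Proof.* Algorithm 3.3 is Algorithm 3.1 for the set $C\times Q$, the operator $(f,g)$, the scheme of Theorem 3.5, and $c_n=\tau_n(A^*d_n,-d_n)$. For $z\in\Gamma$,

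$$\rho\langle c_n,(y_n,v_n)-(z,Az)\rangle=\rho\tau_n\|d_n\|^2=\|c_n\|^2\ge\frac{\rho^2\|d_n\|^2}{1+\|A\|^2}.$$

By Theorem 3.3, the iterates are bounded and the sequences $r_n$, $c_n$ and $d_n$ are square-summable. By Lemma 3.2, every weak cluster point lies in $VI(C,f)\times VI(Q,g)$. Since $d_n\to0$, it has the form $(z,Az)$ with $z\in\Gamma$. The second part of that lemma gives weak convergence.

Finally, $\|(y_n-Gy_n,v_n-G'v_n)\|\le\|r_n\|+\|c_n\|$, and $I-G'$ is Lipschitz. Since $Ay_n-v_n=d_n$, the stated sum is finite. □

## 4. Examples

**Example 4.1 (constant weights).** Let $y_n=\sum_{j\ge1}a_jx_{n-j}$ be regular, with $\sum a_j=1$. Put $\mathsf m=\sum ja_j$ and $\mathsf v=\sum j^2a_j-\mathsf m^2$. With $k(q)=\sum a_jq^j$, we have $\sum_jw_{n,n-j}q^j=k(q)/(1-k(q))$. Expansion at $q=1$ gives

$$w_n=\frac1{\mathsf m},\qquad\kappa_n=\frac{\mathsf v-\mathsf m^2}{\mathsf m^3}.$$

For nonnegative weights, the criterion says that the standard deviation of the delay exceeds its mean.

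- The rule $y_n=0.9x_{n-1}+0.1x_{n-7}$ has $\mathsf m=1.6$ and $\sqrt{\mathsf v}=1.8$, so it is overdispersed.
- The averaging rule of Algorithm 3.3 in [1], with constant $\beta\in(0,1)$, has $\mathsf m=2-\beta$ and $\mathsf v=(1-\beta)(2-\beta)/\beta-(1-\beta)^2$. It is overdispersed exactly when $2\beta^3-7\beta^2+8\beta<2$, that is, for $\beta$ below approximately $0.343$.

**Example 4.2 (varying weights).** The Krasnosel'skiĭ–Mann rule $y_{n+1}=y_n-\alpha_nr_n$, with $0<\inf\alpha_n$ and $\alpha_n\le1$, has $\kappa_n=-\alpha_n^2$. It is never overdispersed.

In Algorithm 3.2, let the inertia alternate between $0$ and $\Theta>0$. By (3.14), the long-run mean of $B_n$ is $\Theta/(2\Theta+4)<1/2$. The method diverges on the rotation problem for small steps, however large $\Theta$ is. A large average inertia is therefore not sufficient.

**Example 4.3 (inertia cannot repair (1.3)).** Fix $\lambda,L>0$. Take $H_1=H_2=\mathbb R^2$ and

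$$A=I,\qquad f=0,\qquad g(a,b)=L(-b,a),\qquad C=\mathbb R(1,\ell),\qquad Q=\mathbb R\times\{0\}.$$

Then $VI(C,f)=C$, $VI(Q,g)=Q$ and $\Gamma=\{0\}$. For $y=t(1,\ell)$, the vector $y-G'y=\ell t(-\ell,1)$ is orthogonal to $C$. Every point of $C$ is thus fixed by the map in (1.3), for every $\tau$. Any scheme started at $u\in C\setminus\{0\}$ stays at $u$. This is why Algorithm 3.3 changes the position of the coupling term.

## 5. Conclusions

Among regular schemes, overdispersion characterizes the uniform residual estimate for constrained monotone Lipschitz problems with small steps, and planar rotations are a complete test for it. For the rule used in [1], inertia above one has a precise role: it removes the need for cocoercivity on a single variational inequality. With the modified coupling of Algorithm 3.3, it does the same for the SVIP.

The constants $\ell_0$ and $\rho_0$ in the general theorem have not been optimized. We have not determined the exact step-size range for $1<\Theta<13$, although (3.15) bounds it from above. For general schemes on the boundary of overdispersion, Theorem 3.4 excludes the uniform estimate but leaves slower convergence undecided.
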